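\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\renewcommand{\qedsymbol}{$\blacksquare$}
\newtheorem{definition}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Instance-Optimal Learning Time for Man-in-the-Middle Attack Detection in Reinforcement Learning at Every Memory Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long a reinforcement learning agent must train in order to detect a man-in-the-middle adversary that has learned the system from $t_b$ transitions. Rani and Franceschetti give a learning time of order $t_b(1+\gamma)^2/(1-\gamma)^3$ against an adversary that simulates its empirical model. We determine the optimal learning time as $t_b\to\infty$, for every finite communicating Markov decision process and against arbitrary learning-based attacks. With $s$ words of memory it is $\Theta(t_b/\Gamma_s)$, where $\Gamma_s$ is the value of an explicit game on occupancy measures and the implied constants depend only on the error probability. The discount factor $\gamma$ plays no role. For nearly uniform transitions with $N$ states and $M\le N$ actions, the optimum is $\Theta(t_b/(NM))$ with unlimited memory and $\Theta(t_b/(M\sqrt{NM}))$ with the memory of a Q-table. Hence the agent can secure the system with far less data than the adversary, and being model-free can cost a factor of order $\sqrt{N/M}$.
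\end{abstract}

\section{Introduction}

A controller that reaches its plant over a network has to decide whether the feedback it receives is real. In a man-in-the-middle (MITM) attack, an adversary cuts the loop, drives the plant as it likes, and sends the controller forged measurements. The only evidence of such an attack is statistical.

Replay attacks, and attacks that use a known model, can be exposed by private watermarks in the control signal~\cite{Mo,SK}. In a \emph{learning-based attack}, the adversary must first estimate the dynamics. For linear systems, the deception probability and the deception time were bounded in~\cite{Khojasteh,Rangi}, with a defender that knows the plant.

Rani and Franceschetti~\cite{RF23,RF26} considered a defender that must also learn. Their Bellman Deviation Detection (BDD) algorithm monitors the temporal difference errors of a learned Q-function. It succeeds under an ``information advantage'' condition, which asks that the error of this Q-function be smaller than the drift caused by the adversary's model error. The main theorem of~\cite{RF26} gives the learning time of BDD as
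\begin{equation}\label{eq:old}
t_a=\Theta\!\left(t_b\,(1+\gamma)^2/(1-\gamma)^3\right)
\end{equation}
against an adversary that simulates its empirical transition matrix. To our knowledge this is the best earlier bound for the problem. A lower bound $\Omega(t_b)$ is also stated there. Its derivation uses the information advantage condition of BDD, so it does not cover other tests, and its dependence on the system is not specified.

Related effects are known for independent data. In sample amplification~\cite{Amp1,Amp2}, $n$ samples from a discrete or Gaussian location model with $D$ parameters can be stretched by order $n/\sqrt D$ before a verifier that knows the distribution notices. Two-sample testing under communication and memory limits is studied in~\cite{AMN,DGKR}. Braverman, Garg and Woodruff~\cite{BGW} showed that tracking $k$ coin streams of length $n$ takes $\Omega(k\log n)$ bits. Wu, Wang and Deng~\cite{WWD} showed that $K$ memory states retain Fisher information of trace $O(n(d+\log K)/\log n)$ about a $d$-dimensional Gaussian mean. In our problem the agent also controls which data it collects, and it plays against an adversary that may do the same.

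We show that the agent does not need to know the system better than the adversary. It can concentrate on a secret part of the system, while the adversary has to prepare for every part. It can also pool many deviations that are each too small to be noticed.

\subsection{Contributions}
\begin{enumerate}
\item \textbf{Instance-Optimal Learning Time.} For error probabilities $\delta<1/2$ and $s$ words of memory, the optimal learning time satisfies, as $t_b\to\infty$,
\[
\frac{1-2\delta}{17\,\Gamma_s}-o(1)\le\frac{t_a^*}{t_b}\le\frac{66\ln(2/\delta)}{\delta^2\,\Gamma_s}+o(1)
\]
(Theorem~\ref{thm:main}). This determines the dependence on the system, the memory and the adversary's mode of access.

\item \textbf{A Detector for Arbitrary Attacks.} The upper bound allows the adversary to sample adaptively and to forge non-Markov feedback. Against the passive adversary of~\cite{RF26} it replaces~\eqref{eq:old}, at fixed $\delta$, by $O(t_b/\sqrt{\min(s,D)})$ or better on every communicating system with $D$ free transition parameters.

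\item \textbf{A Converse for All Agents.} The lower bound covers every exploration rule, every encoding of the memory and every test. It separates model-free from model-based detection (Corollary~\ref{cor:ex}).

\item \textbf{The Cost of Confidence.} The ratio $t_a^*/t_b$ cannot stay bounded as $\delta\to0$. The factor $\delta^{-2}\ln(2/\delta)$ above is necessary when $D=1$ (Theorem~\ref{thm:delta}).
\end{enumerate}

Several tools are borrowed. The treatment of arbitrary forgeries follows the H\'ajek--Le Cam method~\cite{vdV}. Designing experiments through occupancy measures is standard in active exploration~\cite{TL}. Lemma~\ref{lem:fisher} extends the memory bounds of~\cite{BGW,WWD} to controlled sampling, and uses the view of Fisher information as the second moment of a conditional score from~\cite{BHO}.

\section{Mathematical Preliminaries and Notation}

Let $(\mathcal X,\mathcal U,\mathbf P,\mathbf R,\gamma)$ be a Markov decision process (MDP) with $N$ states and $M$ actions. We write $i=(x,u)$ for a state-action pair and $p_i$ for its row of $\mathbf P$. Fix a nominal kernel $\mathbf P^\circ$ that is \emph{communicating}: every state can be reached from every other under some actions. Its occupancy polytope $\Omega$ consists of the probability vectors $\mu$ on pairs with
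\begin{equation}\label{eq:flow}
\sum_u\mu_{(x,u)}=\sum_i\mu_i\,p_i^\circ(x)\quad\text{for all }x\in\mathcal X.
\end{equation}
A stationary policy $\pi$ whose chain is irreducible has a unique stationary occupancy $\mu^\pi\in\Omega$. The strictly positive points of $\Omega$ are the occupancies of policies with full support, and they are dense in $\Omega$.

We describe transitions by coin tosses. Let $y_1,\dots,y_{d_i+1}$ be the support of $p_i^\circ$. To leave pair $i$, toss the \emph{coins} $(i,1),\dots,(i,d_i)$ in order until one shows heads. Move to $y_l$ if that coin is $(i,l)$, and to $y_{d_i+1}$ if there is none. There are $D=\sum_i d_i$ coins, and we assume $D\ge1$. Their biases $\theta\in(0,1)^D$ parametrize the kernels with the support of $\mathbf P^\circ$, and $\theta^\circ$ corresponds to $\mathbf P^\circ$.

For a coin $j=(i,l)$, put
\[
c_j(\theta)=\prod_{l'<l}(1-\theta_{(i,l')}),\qquad
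F_j(\theta)=\frac{c_j(\theta)}{\theta_j(1-\theta_j)}.
\]
These are the probability that a visit to $i$ tosses $j$, and the Fisher information of a visit about $\theta_j$. We write $F_j=F_j(\theta^\circ)$. If $\mu$ is indexed by pairs, $\mu_j$ means $\mu_i$, and $\mu/\nu$ denotes the vector $(\mu_j/\nu_j)_j\in\mathbb R^D$.

The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. We write $\|v\|_{(s)}$ for the Euclidean norm of the $s$ entries of $v$ that are largest in absolute value, so $\|v\|_{(s)}=|v|$ for $s\ge D$. All proofs follow Section~\ref{sec:future}.

\section{Problem Statement}

\emph{System.} An adversary with the true kernel built in cannot be detected, so a guarantee against all adversaries requires some uncertainty about the kernel. We use the usual local formulation
\begin{equation}\label{eq:prior}
\theta=\theta^\circ+r\xi,\qquad r\to0,\quad r\sqrt{t_b}\to\infty .
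\end{equation}
Here $\xi$ has any fixed density with bounded support, and both parties may know the law of $\theta$. Limits are taken as $t_b\to\infty$ with $\mathbf P^\circ$, $s$ and $\delta$ fixed. As in~\cite{RF26}, the reward is a fixed function of the reported transition plus independent noise, so it carries no further information about $\theta$.

\emph{Adversary.} The adversary obtains $t_b$ transitions in one of three modes. Each mode has a compact convex set $\V$ of limiting visit fractions.
\begin{itemize}
\item \emph{Eavesdropping:} it watches a run of a public operating policy $\pi_0$ with full support. Then $\V=\{\mu^{\pi_0}\}$. This is the passive access of~\cite{RF26}.
\item \emph{Steering:} it chooses the actions along a run. Then $\V=\Omega$.
\item \emph{Querying:} it adaptively requests successors of any pairs. Then $\V$ is the whole simplex.
\end{itemize}
Its forged feedback is an arbitrary causal function of these transitions, its own randomness and the actions it receives during the attack. Its memory is unlimited.

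\emph{Agent.} The agent trains on one run of $t_a$ steps, choosing its actions adaptively. The adversary does not see this run. Between training steps the agent keeps $s$ \emph{words} of $3\log_2t_b$ bits, that is, one of at most $t_b^{3s}$ memory states. The current system state, a clock and a private random seed are free. A Q-table corresponds to $s=NM$, and $s=\infty$ means unlimited memory. Defining ``model-free'' through memory follows~\cite{Strehl}.

The agent then monitors the loop for $t_c$ steps and decides whether to declare a breach. No limit is placed on $t_c$ or on memory in this phase. Runs start from fixed states and use independent transitions given $\theta$. Let $\alpha$ be the probability of a false alarm and $\beta$ the probability of missing an attack, both averaged over~\eqref{eq:prior}.

\medskip
\noindent\textbf{Problem Statement:} Find the least $t_a$ for which an agent with $s$ words achieves $\alpha\le\delta$, and $\beta\le\delta$ against every adversary.

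\section{A Detection Algorithm Based on ``Secret Probes''}

This section presents the detector, its guarantees, and an attack that matches them.

\subsection{Algorithmic Description}

Suppose the agent and the adversary have visit fractions $\mu$ and $\nu$. For equal learning times, $\mu_j/\nu_j$ is the ratio of their amounts of data about coin $j$.

\begin{definition}[Coverage Advantage]
Let
\begin{equation}\label{eq:Gamma}
G(\nu)=\max_{\mu\in\Omega}\|\mu/\nu\|_{(s)},\qquad
\Gamma_s=\inf_{\nu\in\V}G(\nu),
\end{equation}
where $G(\nu)=\infty$ if $\nu_j=0$ for some coin $j$.
\end{definition}

Both $\Omega$ and $\V$ contain strictly positive points, so $0<\Gamma_s<\infty$. By continuity, the infimum may be restricted to strictly positive $\nu$. Also $\Gamma_s\le\Gamma_{ks}\le\sqrt k\,\Gamma_s$ for integers $k\ge1$, so the choice of word length affects only constants.

In~\eqref{eq:Gamma} the agent responds to a known $\nu$. In fact it does not know $\nu$, and it makes up for this by randomizing.

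\begin{definition}[Plans and Designs]
A \emph{plan} is a stationary policy $\pi$ with an irreducible chain, together with a unit vector $a\in\mathbb R_+^D$ with at most $s$ nonzero entries. The coins with $a_j>0$ are its \emph{probes}, and they must satisfy $\mu_j^\pi>0$. Put
\[
h_{\pi,a}(\nu)=\Big(\sum_{j:\,a_j>0}a_j\mu^\pi_j/\nu_j\Big)^{-1},
\]
with value $0$ if $\nu_j=0$ at a probe. A \emph{design} is a distribution on finitely many plans. Its \emph{advantage} $A$ is given by
\[
1/A=\max_{\nu\in\V}\ \E_{(\pi,a)}\,h_{\pi,a}(\nu).
\]
\end{definition}

Throughout, $0<\delta<1/2$ and $\zeta=\ln(2/\delta)>1$.

\begin{algorithm}
\caption{Secret Probe Detection}\label{alg:det}
\begin{algorithmic}
\REQUIRE a design, $t_a$, $t_c$, $\delta$
\STATE draw a plan $(\pi,a)$ from the design and keep it secret
\STATE //\textit{Training}
\STATE follow $\pi$ for $t_a$ steps; for each probe $j$, record the number of tosses $n_j$ and the fraction of heads $\hat\theta_j$
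\STATE //\textit{Monitoring}
\STATE follow $\pi_0$ for $t_c$ steps; for each probe $j$, record the fraction of heads $\tilde\theta_j$
\STATE //\textit{Pooling; undefined quotients are set to zero}
\STATE $z_j\gets(\hat\theta_j-\tilde\theta_j)\sqrt{n_j/(\hat\theta_j(1-\hat\theta_j))}$
\STATE declare breach if and only if $\sum_ja_j(z_j^2-1)>4\zeta$
\end{algorithmic}
\end{algorithm}

Each phase of Algorithm~\ref{alg:det} uses two counters per probe. For $t_a=O(t_b)$ and large $t_b$, training therefore fits in $s$ words. The monitoring actions do not depend on the plan, so they reveal nothing about it.

\begin{remark}
A probe is an auxiliary prediction task in the sense of~\cite{Horde}, with reward $1$ for heads and discount $0$. Q-learning with step size $1/n$ returns $\hat\theta_j$, and $\hat\theta_j-\tilde\theta_j$ is the Bellman deviation mean of~\cite{RF26} for this task. No long-run value is estimated, which is why $\gamma$ disappears.
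\end{remark}

\subsection{Correctness of the Algorithm}

In this subsection $t_a/t_b\to\lambda\in(0,\infty)$ and $t_c/t_a\to\infty$. We first consider the secure system.

\begin{thm}\label{thm:fa}
For every design, Algorithm~\ref{alg:det} has $\limsup\alpha\le\delta/2$. This also holds when $\mathbf P=\mathbf P^\circ$ exactly.
\end{thm}

We next consider the system under attack. The second part of the theorem treats the adversary of~\cite{RF26}, and involves no averaging over systems.

\begin{thm}\label{thm:miss}
For a design with advantage $A$, Algorithm~\ref{alg:det} satisfies
\begin{equation}\label{eq:miss}
\limsup_{t_b\to\infty}\ \sup_{\text{adversaries}}\beta\le\frac\delta2+\sqrt{\frac{6e\zeta}{\lambda A}}.
\end{equation}
The same bound holds when $\mathbf P=\mathbf P^\circ$ exactly, against an adversary that simulates its empirical kernel and whose visit fractions converge in probability to a strictly positive $\nu\in\V$.
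\end{thm}

A suitable design recovers the whole coverage advantage.

\begin{thm}\label{thm:dual}
The supremum of $A$ over designs equals $\Gamma_s$. Policies with full support suffice to approach it.
\end{thm}

Such a design can be found without knowing the nominal model. Section~\ref{sec:ex} also gives explicit designs.

\begin{thm}\label{thm:pilot}
An agent that does not know $\mathbf P^\circ$ can choose its design from a pilot run of $\lfloor\sqrt{\ln t_a}\rfloor$ steps, within the same $s$ words, so that Theorems~\ref{thm:fa} and~\ref{thm:miss} hold with $A=0.99\,\Gamma_s$.
\end{thm}

\subsection{Order-Optimal System Identification}

Algorithm~\ref{alg:adv} is the empirical estimator of~\cite{RF26} with two changes. It allocates its samples according to~\eqref{eq:Gamma}, and it adds noise that hides the lattice on which empirical frequencies lie.

\begin{algorithm}
\caption{Dithered System Identification}\label{alg:adv}
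\begin{algorithmic}
\STATE fix a strictly positive $\nu\in\V$ with $G(\nu)\le1.01\,\Gamma_s$
\STATE collect $t_b$ transitions, by a stationary policy or a fixed query schedule, with visit fractions tending to $\nu$
\STATE $\hat\theta^b_j\gets$ fraction of heads of coin $j$
\STATE $\theta'_j\gets\hat\theta^b_j+g_j/\sqrt{t_b\nu_jF_j}$, where $g\sim\Nor(0,I)$
\STATE forge feedback from $\theta'$, or from $\theta^\circ$ if $\theta'\notin(0,1)^D$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:conv}
Fix $\lambda>0$. Against Algorithm~\ref{alg:adv}, every agent with $s$ words and $t_a\le\lambda t_b$ has
\[
\alpha+\beta\ge1-17\lambda\Gamma_s-o(1),
\]
uniformly over agents and over $t_c$.
\end{thm}

\section{Cost-Tradeoff and Convergence Analysis}

We now express these guarantees as learning times.

\begin{definition}[Detection Efficiency]
Let $t_a^*=t_a^*(t_b,\delta,s)$ be the least $t_a$ for which some agent with $s$ words has $\alpha\le\delta$, and has $\beta\le\delta$ against every adversary in the given access mode.
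\end{definition}

\begin{thm}[Main Theorem]\label{thm:main}
For every communicating $\mathbf P^\circ$ with $D\ge1$, each access mode, every $s\in\{1,2,\dots,\infty\}$ and every $0<\delta<1/2$,
\[
\frac{1-2\delta}{17\,\Gamma_s}\le\liminf_{t_b\to\infty}\frac{t_a^*}{t_b}
\le\limsup_{t_b\to\infty}\frac{t_a^*}{t_b}\le\frac{66\ln(2/\delta)}{\delta^2\,\Gamma_s}.
\]
The upper bound is attained by Algorithm~\ref{alg:det}.
\end{thm}

The ratio of the two bounds depends only on $\delta$. The next result shows that polynomial growth in $1/\delta$ is unavoidable. For $D=1$ it matches the upper bound.

\begin{thm}\label{thm:delta}
For each $\mathbf P^\circ$ and access mode there is $c>0$ such that, for all sufficiently small $\delta$ and all $s$,
\[
\liminf_{t_b\to\infty}t_a^*/t_b\ge c\,\delta^{-2/D}\ln(1/\delta).
\]
\end{thm}

\section{Worked Examples}\label{sec:ex}

Call $\mathbf P^\circ$ \emph{$\kappa$-flat} if all its entries lie in $[1/(\kappa N),\kappa/N]$.

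\begin{coro}\label{cor:ex}
Fix $\delta$.
\begin{enumerate}
\item Against eavesdropping, $\Gamma_s\ge\sqrt{\min(s,D)}$. Hence $t_a^*=O(t_b/\sqrt{\min(s,D)})$ for every communicating system.
\item If all entries of $\mathbf P^\circ$ are positive, then in every mode $\Gamma_s\ge M\sqrt{\min(s,N-1)}$.
\item Let $\mathbf P^\circ$ be $\kappa$-flat and $k=\min(s,N(N-1))$. Against steering, querying, or eavesdropping on the uniform policy,
\[
\kappa^{-1}M\sqrt k\le\Gamma_s\le\kappa^2M\sqrt k .
\]
Hence $t_a^*=\Theta(t_b/(M\sqrt k))$, with constants depending only on $\delta$ and $\kappa$.
\end{enumerate}
\end{coro}

The design for the third case uses no model. The agent picks one action at random, plays it throughout training, and probes $k$ random coins of that action with equal weights. For $M\le N$ the learning times compare as follows.

\begin{center}
\begin{tabular}{ll}
\hline
Agent & Order of $t_a$\\
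\hline
BDD~\cite{RF26} & $t_b/(1-\gamma)^3$\\
Optimal, one word & $t_b/M$\\
Optimal, Q-table memory & $t_b/(M\sqrt{NM})$\\
Optimal, unlimited memory & $t_b/(NM)$\\
\hline
\end{tabular}
\end{center}

With the same memory as BDD, the improvement is a factor of order $M\sqrt{NM}/(1-\gamma)^3$. No agent with that memory can close the remaining gap of $\sqrt{N/M}$ to a model-based agent.

\section{Conclusion}

At any fixed confidence level, the asymptotic cost of detecting a learning-based MITM attack is governed by the coverage advantage $\Gamma_s$. It measures how strongly the agent can concentrate its experience on $s$ parameters, relative to the adversary's best allocation. A detector made of counters attains the learning time $t_b/\Gamma_s$, and no agent with the same memory improves on it by more than a constant factor.

\section{Future Work}\label{sec:future}

Our bounds are asymptotic in $t_b$, and we have not determined how large $t_b$ must be in terms of the system. The exact dependence on $\delta$ for $D>1$ remains open. It would also be useful to treat an adversary that sees part of the agent's training, and to account for the reward lost while the agent follows its secret policy.

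\section{Correctness of the Secret Probe Algorithm}

\subsection{Preliminary Reductions and Limit Theorems}

Write $t=t_b$. Implied constants in the proofs may depend on all fixed quantities, but not on the strategies of the two parties.

Call a density a \emph{product bump} if it is a product of shifted and rescaled copies of $e^{-1/(1-y^2)}\mathbf 1\{|y|<1\}$, normalized. Finite mixtures of product bumps are dense in $L^1$ among probability densities. The pair $(\alpha,\beta)$ is linear and $L^1$-Lipschitz in the density of $\xi$, and neither algorithm uses that density. Each error bound below places the limit points of $(\alpha,\beta)$ in a closed convex set that does not depend on the density. We may therefore assume that $\xi$ has a product bump density $\prod_j\varphi_j$.

Let $\psi_n\in\mathbb R^D$ be the score of the $n$th transition. Its $j$th entry is $1/\theta_j$ for heads, $-1/(1-\theta_j)$ for tails, and $0$ if coin $j$ is not tossed. Given the past and the current pair $i$, it is bounded, has mean zero, and has covariance
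\begin{equation}\label{eq:cov}
\diag\big(F_j(\theta)\,\mathbf 1\{j\text{ is a coin of }i\}\big).
\end{equation}
The off-diagonal entries vanish because each entry has mean zero given the earlier tosses.

\begin{lemma}\label{lem:clt}
The following hold as $\ell\to\infty$ and $\theta\to\theta^\circ$, uniformly in the starting state.

(a) For a run of $\ell$ steps with visit fractions $\hat\mu$, $\E\,\mathrm{dist}(\hat\mu,\Omega)\to0$ uniformly over control rules. Under a stationary policy $\pi$ with an irreducible chain, $\hat\mu\to\mu^\pi$ in probability.

(b) Suppose $\ell$ transitions are sampled and $\hat\mu\to\mu$ in probability. Then, on the coins with $\mu_j>0$, $n_j/\ell\to\mu_jc_j(\theta^\circ)$ in probability and
\[
\big(\sqrt{\ell\mu_jF_j}\,(\hat\theta_j-\theta_j)\big)_j\Rightarrow\Nor(0,I).
\]
\end{lemma}

\begin{proof}
(a) The number of arrivals at $x$, minus $\ell\sum_i\hat\mu_ip_i(x)$, is a martingale with bounded increments. Arrivals and departures differ by at most one. Thus $\hat\mu$ violates~\eqref{eq:flow} by $O(\ell^{-1/2}+|\theta-\theta^\circ|)$ in expectation, and compactness gives the first claim. Under $\pi$, the equations $\mu_{(x,u)}=\pi(u|x)\sum_{u'}\mu_{(x,u')}$ also hold approximately. Together with~\eqref{eq:flow} they determine $\mu^\pi$.

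(b) The martingale $n_j-c_j(\theta)\ell\hat\mu_j$ is $O_P(\sqrt\ell)$. Moreover
\[
\sum_n\psi_{n,j}=\frac{n_j(\hat\theta_j-\theta_j)}{\theta_j(1-\theta_j)}.
\]
By~\eqref{eq:cov}, the predictable covariance of $\ell^{-1/2}\sum_n\psi_n$ tends to $\diag(\mu_jF_j)$. The martingale central limit theorem for bounded increments~\cite{HH} finishes the proof.
\end{proof}

The lemma holds along every sequence $\theta\to\theta^\circ$, hence uniformly on the support of~\eqref{eq:prior}. We also need a Bernstein--von Mises statement for adaptive sampling.

\begin{lemma}\label{lem:bvm}
Fix $\varepsilon>0$. Suppose a learner adaptively collects $O(t)$ transitions, of which $t\nu'_i\ge\varepsilon t$ come from pair $i$. Let $\bar\theta$ be its vector of head fractions. Then the posterior law of $\theta$ is within $o_P(1)$ in total variation of
\[
\Nor\big(\bar\theta,\diag(1/(t\nu'_jF_j))\big).
\]
\end{lemma}

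\begin{proof}
Let coin $j$ show $k_j$ heads in $n_j$ tosses. Given $\theta$, both $k_j-\theta_jn_j$ and $n_j-c_j(\theta)t\nu'_j$ are martingales with $O(t)$ bounded increments. Hence $n_j=(1+o_P(1))\,c_j(\theta^\circ)t\nu'_j$ and $\bar\theta_j-\theta_j=O_P(t^{-1/2})$.

For any sampling rule, the likelihood is proportional to $\prod_j\theta_j^{k_j}(1-\theta_j)^{n_j-k_j}$. So the posterior is a product of $\mathrm{Beta}(k_j+1,n_j-k_j+1)$ laws, reweighted by $\varphi_j((\cdot-\theta_j^\circ)/r)$. A draw from this Beta law lies within $O_P(t^{-1/2})=o_P(r)$ of $\theta_j$. The function $\varphi_j$ is bounded and uniformly continuous, and $\varphi_j(\xi_j)>0$ almost surely. The reweighting therefore changes the law by $o_P(1)$ in total variation.

Finally, by Stirling's formula and Scheff\'e's lemma, the Beta law is within $o_P(1)$ of $\Nor(\bar\theta_j,\bar\theta_j(1-\bar\theta_j)/n_j)$. This variance equals $(1+o_P(1))/(t\nu'_jF_j)$.
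\end{proof}

We use two facts about $g\sim\Nor(0,I)$. Anderson's inequality~\cite{Anderson} says that shifting a centered Gaussian cannot increase the probability of a symmetric convex set. Next, by~\cite[Lemma 1]{LM}, every nonnegative unit vector $a$ satisfies
\begin{align}
\Pr\Big(\sum_ja_j(g_j^2-1)\ge2\sqrt\zeta+2\zeta\Big)&\le e^{-\zeta}=\delta/2,\label{eq:LM1}\\
\Pr\Big(\sum_ja_j(g_j^2-1)\le-2\sqrt\zeta\Big)&\le e^{-\zeta}=\delta/2.\label{eq:LM2}
\end{align}

\subsection{Proof of Theorem~\ref{thm:fa}}

Fix the plan. By Lemma~\ref{lem:clt}, $\tilde\theta_j-\theta_j=O_P(t_c^{-1/2})=o_P(t_a^{-1/2})$. Applying the lemma to the training run gives $z\Rightarrow\Nor(0,I)$ on the probes. Since $4\zeta\ge2\sqrt\zeta+2\zeta$, the claim follows from~\eqref{eq:LM1}. \hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:miss}}

Take any sequence of adversaries and fix $\varepsilon>0$. Give the adversary $\lceil\varepsilon t\rceil$ extra samples from every pair. Let $t\nu'_i$ be its total count at pair $i$, and let $\hat\theta^b$ be its head fractions. By Lemma~\ref{lem:clt}(a), or trivially for querying,
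\begin{equation}\label{eq:near}
\mathrm{dist}(\nu',\V)\le\varepsilon NM+o_P(1).
\end{equation}
Let $\B$ be generated by the adversary's data, its randomness, and the random numbers used by $\pi_0$ in monitoring. Under attack the monitoring run is $\B$-measurable, and so is $\tilde\theta_j$ for every coin. The plan is independent of $(\theta,\B)$. Given $\theta$ and the plan, training is independent of $\B$.

Fix the plan. On its probes put $\sigma_j=(t_a\mu_j^\pi F_j)^{-1/2}$ and $\rho_j=\lambda\mu^\pi_j/\nu'_j$. Up to a factor $1+o_P(1)$, $z_j$ equals
\begin{equation}\label{eq:split}
\frac{\hat\theta_j-\theta_j}{\sigma_j}+\frac{\theta_j-\hat\theta^b_j}{\sigma_j}+\frac{\hat\theta^b_j-\tilde\theta_j}{\sigma_j}.
\end{equation}
Given $(\theta,\B)$, the vector of first terms is asymptotically $\Nor(0,I)$ by Lemma~\ref{lem:clt}. Given $\B$, the vector of second terms is asymptotically $\Nor(0,\diag\rho)$ by Lemma~\ref{lem:bvm}. The third term, $w_j$, is $\B$-measurable. On an enlarged probability space,~\eqref{eq:split} therefore equals
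\[
\sqrt{1+\rho_j}\,g_j+w_j+o_P(1),
\]
with $g\sim\Nor(0,I)$ independent of $\B$.

When no breach is declared, $z$ lies in a fixed bounded set. The $o_P(1)$ errors can thus be absorbed by raising the threshold from $4\zeta$ to the strictly larger number $6\zeta-2\sqrt\zeta$. Anderson's inequality, applied given $\B$, then removes $w$. So the miss probability of the plan is at most $o(1)$ plus
\[
\Pr\Big(\sum_ja_j(g_j^2-1)+W\le6\zeta-2\sqrt\zeta\Big),
\]
where $W=\sum_ja_j\rho_jg_j^2$. By~\eqref{eq:LM2} this is at most $\delta/2+\Pr(W\le6\zeta)$. For $y>0$,
\begin{align*}
\Pr(W\le y\mid\B)&\le e^{1/2}\,\E[e^{-W/(2y)}\mid\B]\\
&=e^{1/2}\prod_j(1+a_j\rho_j/y)^{-1/2}\\
&\le\Big(\frac{ey}{\sum_ja_j\rho_j}\Big)^{1/2}
=\Big(\frac{ey\,h_{\pi,a}(\nu')}{\lambda}\Big)^{1/2}.
\end{align*}
Take $y=6\zeta$, average over the plan and $\B$, and apply Jensen's inequality. The function $\nu\mapsto\E_{(\pi,a)}h_{\pi,a}(\nu)$ is continuous on the nonnegative orthant and at most $1/A$ on $\V$. By~\eqref{eq:near}, letting $t\to\infty$ and then $\varepsilon\to0$ gives~\eqref{eq:miss}.

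For the second statement, add no extra samples and put $\rho_j=\lambda\mu_j^\pi/\nu_j$. The empirical kernel has coin biases $\hat\theta^b$. Lemma~\ref{lem:clt}, applied to the forged run given $\hat\theta^b$, shows that $w=o_P(1)$. The first two terms of~\eqref{eq:split} are independent, and by the same lemma they have the Gaussian limits above. The rest of the calculation is unchanged. \hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:dual}}

By Cauchy--Schwarz, $h_{\pi,a}(\nu)\ge1/G(\nu)$ for every plan. Hence $A\le\Gamma_s$.

Conversely, fix $0<A'<\Gamma_s$ and $\nu\in\V$. Some plan with a full-support policy has $h_{\pi,a}(\nu)<1/A'$. Indeed, if $\nu_j=0$ for a coin $j$, probe that coin. Otherwise choose a strictly positive $\mu\in\Omega$ with $\|\mu/\nu\|_{(s)}>A'$, and take $a$ proportional to $\mu/\nu$ on its $s$ largest entries.

The relatively open sets $\{h_{\pi,a}<1/A'\}$ thus cover the compact set $\V$. Choose a finite subcover, with functions $h_1,\dots,h_n$. Each $h_k$ is a multiple of a weighted harmonic mean, so it is continuous and concave. The minimax theorem~\cite{Sion} gives
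\[
\min_q\max_{\nu\in\V}\sum_kq_kh_k(\nu)=\max_{\nu\in\V}\min_kh_k(\nu)<1/A',
\]
where $q$ ranges over probability vectors. A minimizing $q$ is a design with advantage above $A'$. \hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:pilot}}

Consider kernels with the support of $\mathbf P^\circ$. The polytope $\Omega$ depends continuously on the kernel in Hausdorff distance. Upper semicontinuity follows from~\eqref{eq:flow}. Lower semicontinuity holds because the occupancies of full-support policies are dense in $\Omega$ and each is continuous in the kernel. The set $\V$ is likewise continuous in every mode. The function $1/G$ is jointly continuous in $\nu$ and the kernel, since it tends to $0$ when some $\nu_j\to0$. Hence $\Gamma_s$ is continuous in the kernel, and so is the advantage of any fixed design.

Run $\pi_0$ for the pilot and store the whole run. This takes $o(\log t)$ bits, which fit beside the $2s$ counters. With probability tending to one, the empirical kernel $\hat{\mathbf P}$ has the correct support, and $\hat{\mathbf P}\to\mathbf P^\circ$ in probability.

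For each support, enumerate the designs with rational probabilities, rational full-support policies, and weights $a$ proportional to rational vectors. Use the first design whose advantage under $\hat{\mathbf P}$ exceeds $0.995\,\Gamma_s(\hat{\mathbf P})$, and decide arbitrarily if this is undefined. By Theorem~\ref{thm:dual} and continuity, some fixed design in the list qualifies with probability tending to one. With such probability, the chosen design therefore lies in a fixed finite list and has true advantage at least $0.99\,\Gamma_s$.

For the first part of Theorem~\ref{thm:miss}, add the pilot to the adversary's data. This preserves~\eqref{eq:near} and makes the design $\B$-measurable. The plan is an independent draw from that design, so the proof applies on each of finitely many events in $\B$. For the remaining statements, condition on $\theta$ and the pilot. \hfill\qedsymbol

\section{Order-Optimal System Identification}

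Fix $\nu$ as in Algorithm~\ref{alg:adv} and write $G=G(\nu)$. Condition on the agent's seed and the reward noise. All bounds below are uniform over deterministic agents, so they can be averaged afterwards.

Let the \emph{configuration} $C_n$ consist of the memory and the system state after $n$ training steps. For $s=\infty$, let it be the whole history. Given $\theta$, $(C_n)$ is a time-inhomogeneous Markov chain, and $\psi_n$ is a function of $(C_{n-1},C_n)$. Let $\F_n$ be the history up to time $n$. For an interval $I$ of steps, put
\[
X_n=\big(\psi_{n,j}/\sqrt{\nu_jF_j}\big)_j,\qquad Y_I=\sum_{n\in I}X_n.
\]
By~\eqref{eq:cov}, the conditional covariance of $X_n$ is diagonal. Its entries are $(1+o(1))/\nu_j$ on the coins of the current pair, and zero elsewhere.

We cut training into blocks of length $L=2^m$, where $m=\lfloor\frac15\log_2t\rfloor$.

\subsection{Information Retained Across One Block}

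\begin{lemma}\label{lem:fisher}
Fix $\theta$ in the support of~\eqref{eq:prior}, a deterministic agent with $s$ words, and $C_0$. Let $J$ be the second moment matrix of $\E[Y_{(0,L]}\mid C_L]$. For all large $t$, uniformly in these choices,
\[
\|J\|_F\le23\,GL.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the largest eigenvalues.} Let $e_1\ge\dots\ge e_D\ge0$ be the eigenvalues of $J$. Jensen's inequality gives
\[
J\preceq\mathrm{Cov}(Y_{(0,L]})\preceq(1+o(1))\,L\diag(\E\hat\mu_j/\nu_j).
\]
By Lemma~\ref{lem:clt}(a) and convexity, $\E\hat\mu$ is within $o(1)$ of $\Omega$. Monotonicity of eigenvalues yields
\begin{equation}\label{eq:top}
\|(e_1,\dots,e_D)\|_{(s)}\le(1+o(1))\,GL.
\end{equation}
This proves the lemma if $s\ge D$. From now on let $s<D$. We bound $\tr J$ using the fact that every $C_n$ has entropy at most $\Lambda=\ln(Nt^{3s})$.

\emph{Step 2: one interval.} Let $I=(n_0,n_0+\ell]$ and $b\ge n_0+\ell$. Let $\iota$ be the mutual information, given $\F_{n_0}$, between $C_b$ and the transitions in $I$. We claim that
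\begin{equation}\label{eq:one}
\frac1\ell\,\E\big|\E[Y_I\mid\F_{n_0},C_b]\big|^2
\le\frac{8G\iota}{\sqrt s}+\frac{\sqrt sG}{2}+\epsilon_{\ell,t},
\end{equation}
where $\epsilon_{\ell,t}$ is bounded and tends to $0$ as $\ell,t\to\infty$.

Put $\tau=G/\sqrt s$. Call a step \emph{early} if it is among the first $\lfloor\tau\ell\nu_i\rfloor$ visits to its pair $i$ within $I$. This is known before the transition is drawn. Split $Y_I=Y'+Y''$ into the sums over early steps and over the others.

For $\mu\in\Omega$, fewer than $s$ entries of $\mu/\nu$ exceed $\tau$. Since $(y-\tau)_+\le y^2/(4\tau)$,
\[
\sum_j(\mu_j/\nu_j-\tau)_+\le G^2/(4\tau)=\sqrt sG/4 .
\]
Let $\hat\mu$ be the visit fractions in $I$. Orthogonality of martingale increments and Lemma~\ref{lem:clt}(a) give
\begin{align}
\frac{\E|Y''|^2}{\ell}&\le(1+o(1))\,\E\sum_j\Big(\frac{\hat\mu_j}{\nu_j}-\tau\Big)_++O(1/\ell)\nonumber\\
&\le\sqrt sG/4+\epsilon'_{\ell,t},\label{eq:late}
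\end{align}
with $\epsilon'_{\ell,t}$ of the same kind as $\epsilon_{\ell,t}$.

Choose a constant $v_0>0$ with $v_0|X_n|\le1$ always. We have $e^y\le1+y+(e-2)y^2$ for $|y|\le1$, and $e-2<1$. So, for large $t$ and $|v|\le v_0$, the conditional expectation of $e^{\langle v,X_n\rangle}$ is at most $\exp(\sum v_j^2/\nu_j)$, summed over the coins of the current pair. Pair $i$ has at most $\tau\ell\nu_i$ early steps. The exponential supermartingale therefore gives
\[
\E[e^{\langle v,Y'\rangle}\mid\F_{n_0}]\le e^{\tau\ell|v|^2}\qquad(|v|\le v_0).
\]
Let $w=\E[Y'\mid\F_{n_0},C_b]$. Let $K$ be the relative entropy of the law of the transitions in $I$ given $(\F_{n_0},C_b)$, with respect to their law given $\F_{n_0}$. Then $\E K=\iota$, and the variational formula for relative entropy gives
\[
\langle v,w\rangle\le K+\tau\ell|v|^2\qquad(|v|\le v_0).
\]
If $|w|\le2\tau\ell v_0$, the choice $v=w/(2\tau\ell)$ yields $|w|^2\le4\tau\ell K$. The complementary event contributes at most $\E|Y'|^4/(2\tau\ell v_0)^2$ to $\E|w|^2$. This is $O(1)$, because a martingale with $\ell$ bounded increments has fourth moment $O(\ell^2)$. Hence
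\[
\E|w|^2\le4\tau\ell\iota+O(1).
\]
The expectation in~\eqref{eq:one} is at most $2\E|w|^2+2\E|Y''|^2$, so~\eqref{eq:late} proves the claim.

\emph{Step 3: all scales share one memory.} Fix $b\le L$ and consider $k\ge0$ with $2^k\le b$. Let $I_0=(b-1,b]$, and $I_k=(b-2^k,b-2^{k-1}]$ for $k\ge1$. Define
\begin{align*}
U_k(b)&=\big\|\E[Y_{(b-2^k,b]}\mid\F_{b-2^k},C_b]\big\|_{L^2},\\
V_k&=\big\|\E[Y_{I_k}\mid\F_{b-2^k},C_b]\big\|_{L^2}.
\end{align*}
The intervals $I_k$ are consecutive. By the chain rule, their mutual informations with $C_b$, as defined in Step 2, sum to at most $\Lambda$. We have $V_0=O(1)$, and $|I_k|=2^{k-1}$ for $k\ge1$. Thus~\eqref{eq:one} gives
\[
\sum_k\frac{V_k^2}{2^k}\le\frac{4G\Lambda}{\sqrt s}+\frac{m\sqrt sG}{4}+o(m)\le41.9\,m\sqrt sG
\]
for large $t$, since $\Lambda/m\to15s\ln2<10.4\,s$.

By the triangle and Jensen inequalities, $U_k(b)\le V_k+U_{k-1}(b)$, and $U_0(b)=V_0$. Hence
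\[
2^{-k/2}U_k(b)\le\sum_{k'\le k}2^{-(k-k')/2}\,2^{-k'/2}V_{k'}.
\]
Young's convolution inequality and $(1-2^{-1/2})^{-2}<12$ now give
\begin{equation}\label{eq:scales}
\sum_k2^{-k}U_k(b)^2\le503\,m\sqrt sG.
\end{equation}

\emph{Step 4: every scale bounds the trace.} Fix $1\le k\le m$. Cut $(0,L]$ at the points of one residue class modulo $2^k$, and condition on the configurations at all cuts and at $L$. By the Markov property, the conditional mean of $Y_{(b',b]}$ on a piece $(b',b]$ is
\[
\E[Y_{(b',b]}\mid C_{b'},C_b]=\E[Y_{(b',b]}\mid\F_{b'},C_b].
\]
These vectors are martingale differences, and hence orthogonal. By Jensen's inequality, $\tr J$ is at most the sum of their second moments. The incomplete pieces at the two ends contribute $O(2^k)$. Averaging over the residue classes gives
\[
\tr J\le2^{-k}\sum_{b=2^k}^LU_k(b)^2+O(2^k).
\]
Now average over $k=1,\dots,m$ and use~\eqref{eq:scales}. For large $t$,
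\[
\tr J\le503\sqrt s\,GL+O(L/m)\le504\sqrt s\,GL.
\]
By~\eqref{eq:top}, $e_s\le(1+o(1))GL/\sqrt s$. Therefore
\[
\|J\|_F^2\le\sum_{k\le s}e_k^2+e_s\tr J\le(505+o(1))\,G^2L^2,
\]
and $505<23^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

Extend training to $\lceil\lambda t/L\rceil$ full blocks, keeping the memory frozen after time $t_a$. Give the agent the list $T$ of its configurations at the ends of all blocks. Use the coordinates
\[
\omega_j=\sqrt{t\nu_jF_j}\,(\theta_j-\theta_j^\circ),
\]
and take all derivatives in $\omega$. The joint density of $(\omega,T)$ is
\[
f(\omega,T)=\phi(\omega)\prod_bq_b(\omega).
\]
Here $q_b$ is the probability of the configuration at the end of block $b$ given the one at its start. The prior $\phi$ is a product bump whose widths are of order $r\sqrt t\to\infty$. We discard lists $T$ of probability zero, which are the same for all $\omega$.

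\emph{Step 1: the attack is a Gaussian smoothing.} Let $\omega'$ correspond to $\theta'$ in Algorithm~\ref{alg:adv}. Given $\omega$, it is independent of $T$. By Lemma~\ref{lem:clt}(b), the adversary's estimation error converges weakly to $\Nor(0,I)$ in these coordinates. Convolution with a fixed Gaussian turns weak convergence into convergence in total variation. So the law of $\omega'-\omega$ tends to $\Nor(0,2I)$ in total variation, uniformly in $\omega$.

The decision is a randomized function of $(\omega,T)$ when the system is secure. Under attack it is the same function of $(\omega',T)$, whatever $t_c$ is. The heat equation gives
\[
f*\Nor(0,2I)-f=\int_0^1(\Delta f)*\Nor(0,2yI)\,dy .
\]
Consequently
\begin{equation}\label{eq:tv}
1-\alpha-\beta\le\tfrac12\|\Delta f\|_1+o(1),
\end{equation}
where the norm integrates over $\omega$ and sums over $T$.

\emph{Step 2: integration by parts.} Put $S=\nabla\ln f$, $H=-\nabla^2\ln f$ and $R=\Delta f/f=|S|^2-\tr H$. Take expectations under $f$. The derivatives of $\ln\phi$ grow only polynomially in the inverse distance to the boundary of its support, while $\phi$ vanishes faster than any power. So all moments below are finite, and there are no boundary terms. We obtain
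\begin{align*}
\E R^2&=-\E\langle\nabla R,S\rangle
=2\,\E\langle S,HS\rangle+\E\langle\nabla\tr H,S\rangle,\\
\E\langle S,HS\rangle&=-\E\,\mathrm{div}(HS)
=\E\|H\|_F^2-\E\langle\nabla\tr H,S\rangle.
\end{align*}
The last equality uses $\sum_j\partial_jH_{jk}=\partial_k\tr H$. Hence
\begin{equation}\label{eq:ibp}
\E R^2=2\,\E\|H\|_F^2-\E\langle\nabla\tr H,S\rangle.
\end{equation}

\emph{Step 3: estimating the terms.} Derivatives of $\ln\phi$ of order $k\ge1$ have $L^2$ norm $O((r\sqrt t)^{-k})=o(1)$.

Each $q_b$ is a sum of products of factors $\theta_j$ and $1-\theta_j$, with at most $L$ factors per coin. These factors are bounded away from zero. So the derivatives of $q_b$ of order $k\le3$ are $O((L/\sqrt t)^k)\,q_b$, and those of $\ln q_b$ are $O((L/\sqrt t)^k)$. There are $O(t/L)$ blocks and $L\le t^{1/5}$. Thus
\[
\|\nabla\tr H\|_{L^2}=O(L^2/\sqrt t)+o(1)=o(1).
\]

The score $\nabla\ln q_b$ is $t^{-1/2}$ times the conditional mean of $Y$ over block $b$, given the configurations at its two ends. Given $\omega$ and the earlier blocks, it has mean zero and covariance $J_b/t$, where $\|J_b\|_F\le23GL$ by Lemma~\ref{lem:fisher}. It follows that $\E|S|^2=O(1)$. The last term of~\eqref{eq:ibp} is therefore $o(1)$.

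By the Fisher information identity, $-\nabla^2\ln q_b$ has conditional mean $J_b/t$. The differences $-\nabla^2\ln q_b-J_b/t$ are martingale increments of size $O(L^2/t)$. Their sum has second moment $O(L^3/t)=o(1)$. Hence $H=\sum_bJ_b/t+o(1)$ in $L^2$, and
\[
(\E\|H\|_F^2)^{1/2}\le23\lambda G+o(1).
\]
By~\eqref{eq:ibp}, $\|\Delta f\|_1=\E|R|\le23\sqrt2\,\lambda G+o(1)$. Insert this in~\eqref{eq:tv}, and use $G\le1.01\,\Gamma_s$ and $23\cdot1.01/\sqrt2<17$. \hfill\qedsymbol

\section{Cost Tradeoff and Convergence Analysis}

\subsection{Proof of Theorem~\ref{thm:main}}

By Theorem~\ref{thm:dual}, some design has $A\ge0.99\,\Gamma_s$. Run Algorithm~\ref{alg:det} with $\lambda=66\zeta/(\delta^2\Gamma_s)$. Since $6e/(66\cdot0.99)<1/4$, the right side of~\eqref{eq:miss} is strictly below $\delta$. With Theorem~\ref{thm:fa}, both errors are at most $\delta$ for large $t_b$. This proves the upper bound.

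If $t_a^*\le\lambda t_b$ for infinitely many $t_b$, then Theorem~\ref{thm:conv} gives $2\delta\ge1-17\lambda\Gamma_s$. This proves the lower bound. \hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:delta}}

Suppose $t_a^*\le\lambda t$ infinitely often, and let the adversary use Algorithm~\ref{alg:adv}. Give the agent $\lceil\lambda t\rceil$ samples from every pair, from which it can simulate any training run. By Lemma~\ref{lem:bvm}, its posterior for $\omega$ is asymptotically Gaussian with covariance $\diag(\nu_j/\lambda)$. As shown above, the attack adds asymptotically independent $\Nor(0,2I)$ noise. Both approximations hold in total variation.

After centering and scaling, every limit point of $(\alpha,\beta)$ is therefore an error pair of some test of $\Nor(0,I)$ against $\Nor(0,\diag(1+\rho_j))$, where $\rho_j=2\lambda/\nu_j$. Such pairs form a closed convex set.

Let $\rho=\max_j\rho_j$. The randomized map
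\[
z_j\mapsto\sqrt{\rho_j/\rho}\;z_j+\sqrt{1-\rho_j/\rho}\;g_j
\]
preserves $\Nor(0,I)$ and sends $\Nor(0,(1+\rho)I)$ to the above alternative. So some test of $\Nor(0,I)$ against $\Nor(0,(1+\rho)I)$ has both errors at most $\delta$.

Define $y$ by $\Pr(\chi_D^2>y)=\delta$. The Neyman--Pearson lemma gives $\Pr(\chi_D^2\le y/(1+\rho))\le\delta$. For small $\delta$, the first relation implies $y\ge\ln(1/\delta)$, and the second implies $y/(1+\rho)\le C_D\,\delta^{2/D}$. Since $\rho=2\lambda/\min_j\nu_j$, the claim follows. \hfill\qedsymbol

\subsection{Proof of Corollary~\ref{cor:ex}}

By Theorem~\ref{thm:main} it suffices to bound $\Gamma_s$. By Theorem~\ref{thm:dual}, the advantage of any design is a lower bound.

1) Take $\mu=\nu=\mu^{\pi_0}$ in~\eqref{eq:Gamma}.

2) Let $\mu^u$ be the occupancy of the policy that always plays $u$. Draw $u$ uniformly, and then draw $x$ with probability $\mu^u_{(x,u)}$. Play $u$ and probe $k=\min(s,N-1)$ coins of $(x,u)$ with equal weights. For every $\nu$,
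\[
\E h(\nu)=\sum_{x,u}\frac{\mu^u_{(x,u)}}{M}\cdot\frac{\nu_{(x,u)}}{\sqrt k\,\mu^u_{(x,u)}}=\frac1{M\sqrt k}.
\]

3) By~\eqref{eq:flow}, every $\mu\in\Omega$ gives each state a mass in $[1/(\kappa N),\kappa/N]$. Draw $u$ uniformly, play it, and probe a uniform $k$-subset of its $N(N-1)$ coins with equal weights. The harmonic-arithmetic mean inequality gives
\[
h(\nu)\le k^{-3/2}\sum_{\text{probes }j}\frac{\nu_j}{\mu^u_j}\le\kappa Nk^{-3/2}\sum_{\text{probes }j}\nu_j.
\]
The last sum has mean $k/(NM)$, so $A\ge M\sqrt k/\kappa$.

For the upper bound, let $\nu$ be the occupancy of the uniform policy. It lies in $\V$ and satisfies $\nu_i\ge1/(\kappa NM)$. For $\mu\in\Omega$, each entry of $\mu/\nu$ is at most $\kappa^2M$, so $G(\nu)\le\kappa^2M\sqrt s$. Also
\[
|\mu/\nu|^2\le(N-1)(\kappa NM)^2\sum_i\mu_i^2\le\kappa^3M^2N(N-1).
\]
Together these give $\Gamma_s\le\kappa^2M\sqrt k$. \hfill\qedsymbol

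\end{document}
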